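\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\nor}{\mathrm{Norm}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\title{A Short Proof of the Total Variation Bound\\ for Relaxed Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed speculative decoding speeds up auto-regressive image generation by keeping more draft tokens, at the price of a biased output. Li, Zhang, Du and Ji (2026) quantified this exchange. Their main theorem gives the expected accepted length, bounds the total variation distance to the target model, and identifies a resampling rule that minimizes the bound. Their proof calculates the joint law of the output and extracts a recursion from it. We give a self-contained proof of the full theorem that needs neither. It rests on two observations. First, the probability that the target model completes the current prefix into a given set is unchanged on average by a token drawn from that model, so everything after the resampled token drops out. Second, resampling can only add probability mass, so a rule that creates no new excess over the target minimizes the bound.
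\end{abstract}

\section{Introduction}

Auto-regressive (AR) image generators such as LlamaGen \citep{sun2024} spend one forward pass of a large network on every token. An image can contain thousands of tokens, which makes sampling slow. Some of the methods that save passes also change the distribution being sampled, and one would like to know by how much.

\paragraph{Speculative Decoding and Its Relaxation}
In speculative decoding (SD), a small draft model proposes several tokens and the target model checks them in one pass \citep{leviathan2023,chen2023}. The standard check preserves the target distribution. Relaxed checks give up this guarantee in order to keep more tokens \citep{jang2024}. The main theorem of \citet[Theorem~2]{li2026} analyzes arbitrary token-wise acceptance and resampling rules, and it underlies their \textsc{Cool-SD} algorithm. Most of its proof goes into the probability of each output sequence. That quantity is awkward because the same sequence can arise from many drafts and from a rejection at any position.

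\paragraph{Main Idea and Contributions}
We follow a single number through the algorithm: the probability that the target model, started from the tokens output so far, would finish inside a fixed set. For a suitable set, the expected total change of this number is exactly the total variation (TV) distance. Only positions at which a draft token is tested contribute to that change. This leads to two simplifications.
\begin{itemize}
\item The TV bound follows from one telescoping sum. We do not compute the output law, sum over rejection positions, or solve a recursion.
\item The optimal resampling rule follows from a pointwise inequality, valid for every acceptance rule. No separate optimization lemma is needed.
\end{itemize}
The theorem is due to Li et al., and the telescoping device is classical. Our contribution is the shorter proof, which invokes no outside result.

\section{Related Work}

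\subsection{SD and Its Analysis}
\citet{leviathan2023} and \citet{chen2023} show that vanilla SD is exact by splitting the law of a token into an accepted part and a resampled part. We use the same split. \citet[Theorem~4]{yin2024} minimize the TV distance of a single token over the resampling distribution, so the conclusion of our last step goes back to them. \citet[Theorem~3.1]{wang2026} treat the same one-token problem for rules at least as permissive as the vanilla one. \citet{zhang2026} record the one-token law of a general verifier, bound its deviation from the target, and relate the loss in task performance to the size and position of such deviations. The closest work is \citet{li2026}, which contains the only earlier proof of the whole theorem that we know.

\subsection{From Tokens to Sequences}
Telescoping the value function of one process along the trajectory of another is the idea behind the performance difference lemma of \citet{kakade2002}; see also the simulation lemma of \citet{kearns2002}. We borrow this idea. For two AR models, the sequence-level TV distance is known to be at most the expected sum of the token-level distances \citep{ji2023}. This can be proved by interpolating between the models one position at a time, as in \citet{sunmeel2026}. Section~\ref{sec:compare} compares that route with ours.

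\section{Method}

\subsection{Relaxed Speculative Decoding}
Let $\calX$ be a finite or countable vocabulary. A target model $P$ and a draft model $Q$ assign next-token distributions $P(\cdot\mid h)$ and $Q(\cdot\mid h)$ to each prefix $h$. Fix a draft length $L$. For $1\le i\le L$, let $f_i:\calX^i\to[0,1]$ be any acceptance rule, and let $G_i(\cdot\mid h)$, $h\in\calX^{i-1}$, be any resampling distributions. Both may depend on $P$, $Q$ and the prompt, which are fixed and omitted from their arguments.

Algorithm~\ref{alg} describes one round. The decoder returns $X_{1:\tau+1}$. Following \citet{li2026}, the target model extends this output to length $L+1$, so that different rules can be compared on the same space. We write $\hat P$ for the law of $X_{1:L+1}$, and also $P$ for the law of $L+1$ tokens generated by the target model alone.

\begin{algorithm}[ht]
\caption{One round of Relaxed SD, extended to length $L+1$}\label{alg}
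Every draw uses fresh randomness.
\begin{enumerate}
\item \textbf{Drafting.} For $i=1,\dots,L$, draw $\tilde X_i\sim Q(\cdot\mid\tilde X_{1:i-1})$.
\item \textbf{Verification.} Draw $r_1,\dots,r_L$ uniformly from $[0,1]$. Let $\tau$ be the largest $i\in\{0,\dots,L\}$ such that $r_j\le f_j(\tilde X_{1:j})$ for all $1\le j\le i$. Set $X_{1:\tau}=\tilde X_{1:\tau}$. If $\tau<L$, draw $X_{\tau+1}\sim G_{\tau+1}(\cdot\mid X_{1:\tau})$.
\item \textbf{Completion.} Fill the remaining positions $i\le L+1$ in order, drawing $X_i\sim P(\cdot\mid X_{1:i-1})$.
\end{enumerate}
\end{algorithm}

\subsection{Efficiency and Fidelity of Relaxed SD}
For a prefix $h\in\calX^i$ with $0\le i\le L$, define the weight
\[
w(h)=Q(h)\prod_{j=1}^{i}f_j(h_{1:j}),
\]
which is $1$ for the empty prefix. When $i<L$, define the target distribution, the accepted mass and the rejection probability at $h$ by
\[
p_h(x)=P(x\mid h),\qquad a_h(x)=Q(x\mid h)f_{i+1}(hx),
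\]
\[
\rho_h=\sum_{x}\big(1-f_{i+1}(hx)\big)Q(x\mid h)=1-\sum_x a_h(x).
\]

\begin{theorem}[{\citealp[Theorem~2]{li2026}}]\label{thm}
For any $\{f_i\}_{i=1}^L$ and $\{G_i\}_{i=1}^L$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:length}
\bbE[\tau+1]=1+\sum_{i=1}^{L}\sum_{h\in\calX^i}w(h)
\end{equation}
and
\begin{equation}\label{eq:bound}
\tv(\hat P,P)\le\frac12\sum_{i=0}^{L-1}\sum_{h\in\calX^i}w(h)\sum_{x\in\calX}
\big|a_h(x)-p_h(x)+\rho_h\,G_{i+1}(x\mid h)\big|.
\end{equation}
For fixed $\{f_i\}_{i=1}^L$, the right-hand side of \eqref{eq:bound} is minimized by
\begin{equation}\label{eq:opt}
G^*_{i+1}(\cdot\mid h)=\nor\big([p_h-a_h]_+\big).
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. To interpret the bound, put
\begin{equation}\label{eq:k}
k_h=a_h+\rho_h\,G_{i+1}(\cdot\mid h).
\end{equation}
Verification gets through the prefix $h$ with probability $w(h)$, and the next output token then has law $k_h$. The right-hand side of \eqref{eq:bound} equals $\sum_{|h|<L}w(h)\,\tv(k_h,p_h)$, the expected sum of the one-token errors over the tested positions.

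\paragraph{Value of the Bound at $G^*$.}
The proof also shows that the minimum of the bound is
\[
\sum_{|h|<L}w(h)\sum_x\big[a_h(x)-p_h(x)\big]_+ .
\]
Only mass accepted in excess of the target is charged. Vanilla SD has $a_h=\min\{p_h,Q(\cdot\mid h)\}$ and resamples from \eqref{eq:opt}. It has no excess, so its exactness follows as a special case.

\section{Comparison with Existing Arguments}\label{sec:compare}
Table~\ref{tab} sets our proof beside that of \citet[Appendices~D and~H]{li2026}. The main saving is the calculation of $\hat P$. That calculation carries the target model's continuation after every possible rejection, and these terms cancel only after regrouping. In our proof each token of a continuation contributes zero from the start.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.18\textwidth}p{0.43\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Ingredient} & \textbf{\citet{li2026}} & \textbf{This paper}\\
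\midrule
Output law & Summed over all drafts and rejection positions, with two auxiliary functions & Not computed\\[2pt]
TV bound & Recursion extracted from that formula, then iterated with the triangle inequality & One telescoping sum\\[2pt]
Minimizer & Separate proposition: an $\ell_1$ lower bound, then evaluation of the objective at $G^*$ & A pointwise inequality\\[2pt]
Accepted length & Tail sum & The same tail sum\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm}.}\label{tab}
\end{table}

One could also reach \eqref{eq:bound} through the general inequality for AR models \citep{ji2023}. A self-contained proof along that route would first establish the inequality. It would then identify $\hat P(\cdot\mid h)$ as a mixture of $k_h$ and $p_h$, weighted by the posterior probability that no rejection has yet occurred. Our argument conditions on that event directly, so it needs neither the interpolating distributions nor the posterior.

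\section{Conclusion}
We have proved all three parts of the main theorem of \citet{li2026}, for arbitrary acceptance and resampling rules, from two elementary facts. Tokens drawn from the target model do not move its completion probabilities on average, and resampling cannot remove mass that has already been accepted. Their annealing property is a separate result and is not treated here.

\appendix

\section{Notations}
For a sequence $h$, we write $|h|$ for its length, $h_{1:j}$ for its first $j$ tokens, and $hx$ for $h$ followed by the token $x$. The empty sequence is $\varnothing$, and $Q(h)=\prod_{j=1}^{|h|}Q(h_j\mid h_{1:j-1})$. The symbols $\bbP$ and $\bbE$ refer to Algorithm~\ref{alg}. Let $[t]_+=\max\{t,0\}$. For summable $g\ge0$, let $\nor(g)=g/\sum_x g(x)$; if $g\equiv0$, let $\nor(g)$ be any distribution. The difference of two distributions $\mu,\nu$ sums to zero, so
\begin{equation}\label{eq:tv}
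\tv(\mu,\nu):=\frac12\sum_y|\mu(y)-\nu(y)|=\sum_y\big[\mu(y)-\nu(y)\big]_+ .
\end{equation}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
Each assertion has its own step:
\begin{itemize}
\item Count the accepted tokens.
\item Telescope the completion probability.
\item Minimize the excess over the target.
\end{itemize}

\noindent\textbf{Step 1: Count the accepted tokens.}

Let $h\in\calX^i$ with $0\le i\le L$. The event $E_h=\{\tau\ge i,\ X_{1:i}=h\}$ occurs exactly when $\tilde X_{1:i}=h$ and $r_j\le f_j(h_{1:j})$ for all $j\le i$. Hence $\bbP(E_h)=w(h)$, and \eqref{eq:length} follows from $\bbE[\tau]=\sum_{i=1}^L\bbP(\tau\ge i)$.

\medskip
\noindent\textbf{Step 2: Telescope the completion probability.}

Let $A=\{y\in\calX^{L+1}:\hat P(y)>P(y)\}$. For $|h|\le L+1$, let $v(h)\in[0,1]$ be the probability that extending $h$ to length $L+1$ with the target model gives a sequence in $A$. Then $v(\varnothing)=P(A)$, and on $\calX^{L+1}$ the function $v$ is the indicator of $A$. By \eqref{eq:tv},
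\begin{equation}\label{eq:tel}
\tv(\hat P,P)=\hat P(A)-P(A)=\sum_{i=0}^{L}\bbE\big[v(X_{1:i+1})-v(X_{1:i})\big].
\end{equation}
In the $i$-th term, condition on $X_{1:i}=h$ and on whether $\tau\ge i$. Since $v(h)=\sum_x p_h(x)v(hx)$, there are two cases.
\begin{itemize}
\item If $\tau<i$ or $i=L$, then $X_{i+1}$ is drawn from $p_h$ in the completion stage. The increment has mean zero.
\item Otherwise $i<L$ and we are on $E_h$. This event depends only on $\tilde X_{1:i}$ and $r_{1:i}$, so $\tilde X_{i+1}$ has law $Q(\cdot\mid h)$ and $r_{i+1}$ is still an independent uniform variable. A token $x$ is therefore output by acceptance with probability $a_h(x)$, and by resampling with probability $\rho_hG_{i+1}(x\mid h)$. Thus $X_{i+1}$ has the law $k_h$ of \eqref{eq:k}, and the increment has mean $\sum_x\big(k_h(x)-p_h(x)\big)v(hx)$.
\end{itemize}
Substituting into \eqref{eq:tel}, and then using $0\le v\le1$ and \eqref{eq:tv}, gives
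\[
\tv(\hat P,P)=\sum_{|h|<L}w(h)\sum_x\big(k_h(x)-p_h(x)\big)v(hx)
\le\sum_{|h|<L}w(h)\,\tv(k_h,p_h).
\]
This is \eqref{eq:bound}.

\medskip
\noindent\textbf{Step 3: Minimize the excess over the target.}

The weights $w(h)$ are nonnegative and do not involve the resampling distributions, so it suffices to minimize each $\tv(k_h,p_h)$. Fix $h$ and drop the subscripts. Every $G$ gives $k=a+\rho G\ge a$, and therefore
\begin{equation}\label{eq:excess}
\tv(k,p)=\sum_x\big[k(x)-p(x)\big]_+\ \ge\ \sum_x\big[a(x)-p(x)\big]_+ .
\end{equation}
The right-hand side does not depend on $G$. Since $0\le\rho=\sum_x\big(p(x)-a(x)\big)\le\sum_x[p(x)-a(x)]_+$, the choice \eqref{eq:opt} satisfies
\[
\rho\,G^*\le[p-a]_+\qquad\text{pointwise}.
\]
(If $[p-a]_+\equiv0$, then $\rho=0$ and both sides vanish.) So $G^*$ adds mass only where $a(x)<p(x)$, and there it keeps $k(x)\le p(x)$. Hence $[k-p]_+=[a-p]_+$, and $G^*$ attains equality in \eqref{eq:excess}. All three assertions are now proved. \qed

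\end{document}
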